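# The Cost of One-Step One-Shot Optimization without a Design Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-shot method updates the design while the state solver and its adjoint are still converging. If the solver needs $T$ steps per digit and the reduced Hessian has condition number $\kappa$, the usual accelerated estimate is the product $T\sqrt\kappa$. We give conditions under which the two costs add instead.

The proposed design step passes the approximate reduced gradients through a scalar filter with logarithmically many time scales. Near any minimizer with positive definite reduced Hessian it converges with R-factor at most $1-c/\Theta$, where
$$\Theta=T+\sqrt\kappa+\int_0^\infty\min\{\omega,\omega^2\}\,\frac{dr}{r^2}.$$
Here $\omega(r)$ is a supplied modulus of continuity for Griewank's projected Hessians $H(\lambda)$ at $\lambda=1$. For affine solvers and smooth convex objectives with a Tikhonov term, convergence is global, also under convex design constraints. For suitably normalized concave moduli, the order $\Theta$ is worst-case optimal among stationary scalar design rules, and optimal up to a factor $\log\kappa$ among all linear span methods.

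For solvers of parabolic type with bounded state sensitivities, and objectives of lower order than the state operator, we obtain $\Theta=O(T+\sqrt\kappa)$. On Griewank's Bratu problem with uniformly regular discrete minimizers, the asymptotic retardation is then bounded independently of the mesh width $h$, without any Hessian approximation. Filtering the Jacobi solver as well reduces the steps per digit from $h^{-2}$ to $h^{-1}$, up to logarithms.

**Keywords:** One-shot optimization, Projected Hessian, Bounded retardation, Mesh independence, Long-memory momentum

## 1 Introduction

Many design problems are given in the form of a simulation code that iterates $y\leftarrow G(y,u)$ on a state $y\in Y=\mathbb R^n$ for a fixed design $u\in U=\mathbb R^m$. The task is
$$\mathbf{Min}\ f(y,u)\quad\text{s.t.}\quad y=G(y,u).\tag{1}$$
We use orthonormal coordinates in both spaces, write gradients as columns, and set $x=(y,u)$ and $N(y,\bar y,u)=f(y,u)+\bar y^TG(y,u)$. Reverse mode differentiation of the code gives the *piggy-back step*
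$$y_{k+1}=G(y_k,u_k),\qquad \bar y_{k+1}=N_y(y_k,\bar y_k,u_k),\qquad \bar u_k=N_u(y_k,\bar y_k,u_k).\tag{2}$$
A one-step one-shot method changes the design after every such step, using the approximate reduced gradients $\bar u_k$.

Except in Proposition 3, we assume that $G$ and $f$ are twice continuously differentiable near a KKT point $(y_*,\bar y_*,u_*)$. Derivatives without arguments are evaluated there. The *projected Hessians* of Griewank [6] are
$$H(\lambda)=[Z(\lambda)^T,I]\,N_{xx}\,[Z(\lambda)^T,I]^T,\qquad Z(\lambda)=(\lambda I-G_y)^{-1}G_u,$$
and $H(1)$ is the reduced Hessian. We assume that, for some $T\ge2$ and $\kappa\ge2$,
$$\text{spectral radius of }G_y\ \le\ 1-1/T,\qquad I\preceq H(1)\preceq\kappa I.\tag{3}$$
Under second order sufficiency the lower bound is a scaling of $f$. If a preconditioner happens to be available, it can be absorbed into the inner product of $U$. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

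### Earlier Work

Griewank [6] coupled (2) with the step $u_{k+1}=u_k-H_*^{-1}\bar u_k$. He showed that the eigenvalues outside the spectrum of $G_y$ solve $\det((\lambda-1)H_*+H(\lambda))=0$, and derived the necessary condition $H_*\succeq H(-1)/2$. He left open the control of complex eigenvalues, the best attainable rate, global convergence and inequality constraints. He also asked how to avoid a preconditioner whose evaluation costs a factor $m$.

Hamdi and Griewank [8] obtained convergence by descent on a doubly augmented Lagrangian. Bosse, Lehmann and Griewank [5] bounded the spectral radius of multi-step cycles. Bonazzoli, Haddar and Vu [4] controlled the complex eigenvalues for linear inverse problems, with step sizes of order $T^{-4}$ when the other operator norms are fixed. In the pseudo-time approach of Ta'asan [17] the design equation is enforced at every step, while [1, 9] derive preconditioners from the symbol of the reduced Hessian.

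The worst-case bounds of bilevel optimization [10] multiply inner and outer condition numbers. Gradient sliding [11] separates two costs when the objective is explicitly split into a cheap and an expensive part. In feedback optimization, Yousefi and Simpson-Porco [19] remove the separation of time scales by using a dynamic model of the plant. Momentum methods with delayed gradients are studied in [7].

### Sum versus Product

The estimate $T\sqrt\kappa$ treats every design direction as both stiff and slow. In boundary control the stiff directions are typically oscillatory, and the state responds to them quickly. The slow directions are smooth and have moderate curvature. A nested method that converges the state before each design step cannot exploit this difference. We show that a one-step method can, without knowing which directions are which.

Section 2 measures the effect by a modulus of continuity of $H(\lambda)$ and defines the design step. Section 3 proves the rate $1-c/\Theta$, and Section 4 proves the lower bounds. Section 5 estimates $\Theta$ for solvers of parabolic type and treats the test problem of [6].

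Several tools are borrowed. Keeping a phase margin over a wide range of gains is an idea of Bode [3], and geometrically spaced filters are used for this purpose in [16]. Averaging twice follows the primal-dual reading of Nesterov's method in [12]. Inequality (16) is an exponentially weighted Zames–Falb inequality [20, 13]. The lower bounds build on the gain margin argument for exact gradients, see [18], and on Nesterov's chain [14].

## 2 Gradient Lag and a Design Step with Memory

### The Lag Modulus

It is convenient to use $z=1/\lambda$. On the disc $\mathbb D=\{|z|\le1+1/(2T)\}$ put
$$Z_z=z(I-zG_y)^{-1}G_u,\qquad H_z=[Z_z^T,I]\,N_{xx}\,[Z_z^T,I]^T,\qquad d=|1-z|<3.$$
Then
$$Z_z-Z_1=(z-1)(I-zG_y)^{-1}Z_1.\tag{4}$$
If the design error is $z^{-k}w$, the linearization of (2) has a solution with $\bar u_k=z^{-k}H_zw$. The exact reduced gradient would be $z^{-k}H_1w$. Thus $H_z-H_1$ is the error caused by the lag of the solver.

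We call a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ a *lag modulus* if
$$|w^*(H_z-H_1)w|\le2\,\omega(d)\sqrt{w^*H_1w}+\omega(d)^2\tag{5}$$
for all $z\in\mathbb D$ and all unit vectors $w\in\mathbb C^m$, and if
$$\Theta\equiv T+\sqrt\kappa+\int_0^\infty\min\{\omega(r),\omega(r)^2\}\,\frac{dr}{r^2}\tag{6}$$
is finite. Since $H_z$ is analytic on $\mathbb D$, every problem satisfying (3) has a lag modulus, for example a multiple of $\min\{r,3\}$.

Condition (5) measures the lag of a square root of the Hessian. To see this, suppose that real matrices $C,D,E$ and a number $K\ge1$ satisfy
$$N_{xx}=[C,D]^TE\,[C,D],\qquad\|E\|\le1,\qquad F_1^TF_1\preceq K^2H_1,\qquad\text{where }F_z\equiv CZ_z+D.\tag{7}$$
With $\Delta=F_z-F_1$ we have $H_z-H_1=F_1^TE\Delta+\Delta^TEF_1+\Delta^TE\Delta$. Hence (5) follows from
$$K\,\|C(Z_z-Z_1)\|\le\omega(d)\qquad(z\in\mathbb D).\tag{8}$$

### The Design Step

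Choose weights $a_0,\dots,a_J\ge1$ with sum $a$. We extrapolate the plain gradient step $p_k=u_k-\bar u_k$ and average it twice:
$$
\begin{aligned}
v_k&=\frac{2p_{k-1}-p_{k-2}+\sum_\ell a_\ell\hat v_k^\ell}{1+a},&\qquad \hat v_{k+1}^\ell&=\hat v_k^\ell+2^{-\ell}(v_k-\hat v_k^\ell),\\
u_k&=\frac{v_k+\sum_\ell a_\ell\hat u_k^\ell}{1+a},&\hat u_{k+1}^\ell&=\hat u_k^\ell+2^{-\ell}(u_k-\hat u_k^\ell).
\end{aligned}\tag{9}
$$
One iteration consists of (9) and a single unmodified step (2). It stores $O(J+1)$ additional design vectors and no matrix.

With $z$ read as the unit delay, and apart from initial values, (9) says $\varphi u=v$ and $\varphi v=ep$, where
$$\varphi(z)=1+\sum_{\ell=0}^Ja_\ell\,q_{2^{-\ell}}(z),\qquad q_r(z)=\frac{1-z}{1-(1-r)z},\qquad e(z)=1-(1-z)^2.$$
The real part $\xi=\operatorname{Re}\varphi$ acts as a frequency dependent damping.

**Proposition 1.** *Let $\Lambda\ge\sum_\ell2^\ell a_\ell$ and $|z|\le R\equiv1+1/(8\Lambda)$. Then $|e|\le4$, $|\varphi-1|\le2\Lambda d$, and*
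$$\xi\ \ge\ \frac34+\frac{a_0d^2}2+\frac18\sum_{\ell\ge1,\ 2^{-\ell}\le d}a_\ell.\tag{10}$$
*For every real $x\ge1$ with $8\sqrt x\le a_0$,*
$$|\varphi^2+e\,(x-1)|\ \ge\ \tfrac13\,\xi\sqrt{|\varphi|^2+x}.\tag{11}$$

*Proof.* We have $|e|=|z||2-z|\le4$. Let $\delta=R-1$ and $r=2^{-\ell}$, so that $\delta\le r/8$. Then
$$\tfrac78r\le|1-(1-r)z|\le r+d.$$
This gives the bound on $|\varphi-1|$, and also $|q_r|\ge\frac12$ when $r\le d$. Clearly $|q_1|=d$.

The function $1-q_r=\sum_{i\ge1}r(1-r)^{i-1}z^i$ has nonnegative coefficients. Therefore $|1-q_r(z)|\le1-q_r(R)\le1+8\delta/(7r)$, and
$$2\operatorname{Re}q_r=|q_r|^2+1-|1-q_r|^2\ge|q_r|^2-4\delta/r.$$
Summing with the weights and using $2\delta\Lambda=\frac14$ proves (10).

Both factors $\varphi\pm i\sqrt{x-1}$ have modulus at least $\xi$, and one of them has modulus at least $\sqrt{|\varphi|^2+x-1}$. Since $|\varphi|^2+x\ge25/16$, we obtain
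$$|\varphi^2+x-1|\ge\tfrac35\,\xi\sqrt{|\varphi|^2+x}.$$
Inserting the factor $e$ changes the left side by at most $d^2x\le a_0d^2\sqrt x/8\le\xi\sqrt x/4$. As $\frac35-\frac14>\frac13$, (11) follows. ∎

### Choice of the Weights

By (10), damping of size $a_\ell$ at the frequency $2^{-\ell}$ contributes about $2^\ell a_\ell$ to the time scale $\Lambda$. We use just enough damping to dominate the lag. Let $J\ge0$ be the smallest integer with $\omega(2^{-J})\le1/64$, and set
$$a_0=8\sqrt\kappa+64\,\omega(3),\qquad a_\ell=256\,\omega(2^{1-\ell})\quad(1\le\ell\le J),\qquad\Lambda=T+\sum_\ell2^\ell a_\ell.\tag{12}$$
All these weights exceed 1, and the disc $|z|\le R$ lies in $\mathbb D$. Considering the cases $d\le2^{-J}$, $2^{-\ell}\le d\le2^{1-\ell}$ and $d\ge1$ in (10) gives
$$\xi\ge32\,\omega(d)\qquad(|z|\le R).\tag{13}$$

For $1\le\ell\le J$ we have $\omega>1/64$ on $[2^{1-\ell},2^{2-\ell}]$. So $2^\ell a_\ell$ is at most a constant times the integral in (6) over that interval. Similarly, $\omega(3)$ is at most 1 plus three times the integral over $[3,\infty)$. Consequently
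$$2^J\le\Lambda\lesssim\Theta.\tag{14}$$

## 3 Sufficient Conditions for Convergence

### Local Convergence

The first result needs neither convexity of $N_{xx}$ nor real eigenvalues of $G_y$.

**Proposition 2.** *Assume (3), and let $\omega$ be a lag modulus. Then the iteration (2), (9) with the weights (12) converges locally to the KKT point. Its R-factor is at most $1/R\le1-c/\Theta$, where $c>0$ is an absolute constant. It stores $O(\log\Theta)$ design vectors.*

*Proof.* The iteration is a continuously differentiable map of $(y_k,\bar y_k,\hat u_k^\ell,\hat v_k^\ell,p_{k-1},p_{k-2})$. It has the fixed point with $y=y_*$, $\bar y=\bar y_*$ and all design vectors equal to $u_*$. By Ostrowski's theorem [15, §10.1], if the Jacobian there has spectral radius below 1, the iteration converges locally with an R-factor no larger than that radius.

Suppose that $1/z$ is an eigenvalue with $0<|z|\le R$. The linearized recursion then has a nonzero solution in which every quantity is $z^{-k}$ times a constant amplitude. Let $w$ be the amplitude of $u_k$. The other amplitudes are
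$$\hat u^\ell=(1-q_{2^{-\ell}})w,\qquad v=\varphi w,\qquad\hat v^\ell=(1-q_{2^{-\ell}})v,\qquad y=Z_zw,$$
$$\bar y=z(I-zG_y^T)^{-1}(N_{yy}Z_z+N_{yu})w,\qquad p=(I-H_z)w.$$
Hence $w\ne0$, and we may take $\|w\|=1$. The equation for $v_k$ reads $\varphi^2w=e(I-H_z)w$. With $x=w^*H_1w\in[1,\kappa]$ it gives
$$\varphi^2+e\,(x-1)=-e\,w^*(H_z-H_1)w.$$
By (5) and (13), the right side has modulus at most
$$\frac{\xi\sqrt x}4+\frac{\xi^2}{256}<\frac13\,\xi\sqrt{|\varphi|^2+x}.$$
This contradicts (11). The remaining assertions follow from (14). ∎

### Global Convergence and Design Constraints

For convex problems the same weights give a bound at every iteration, without line search. A constraint $u\in\mathcal U$ is imposed by projecting $v_k$ onto $\mathcal U$ as soon as it is computed in (9). If the initial vectors $\hat u_0^\ell$ lie in $\mathcal U$, so do all $u_k$.

**Proposition 3.** *Let $G$ be affine with $\|G_y\|\le1-1/T$, let $\mathcal U$ be nonempty, closed and convex, and let*
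$$f(y,u)=\tfrac12\|u\|^2+g(Cy+Du),$$
*where $g$ is convex with 1-Lipschitz gradient. Suppose that $F_z=CZ_z+D$ satisfies $1+\|F_1\|^2\le\kappa$ and $\|F_z-F_1\|\le\omega(d)$ on $\mathbb D$, with $\omega$ nondecreasing and $\Theta<\infty$. Then, with the weights (12) and arbitrary initial values,*
$$\|u_k-u_*\|\lesssim\Theta^2E_0\,(1-c/\Theta)^k.$$
*Here $u_*$ is the constrained minimizer and $p_*=u_*-N_u(y_*,\bar y_*,u_*)$. The number $E_0$ is the largest of $\|C\|\|y_0-y_*\|$, $\|G_u\|\|\bar y_0-\bar y_*\|$, $\|\hat u_0^\ell-u_*\|$, $\|\hat v_0^\ell-u_*\|$, $\|p_{-1}-p_*\|$ and $\|p_{-2}-p_*\|$.*

*Proof.* The projection adds a normal vector $\nu_k$ of $\mathcal U$ at $v_k$ to the equation for $v_k$:
$$v_k+\sum_\ell a_\ell(v_k-\hat v_k^\ell)+\nu_k=2p_{k-1}-p_{k-2}.$$
Its stationary value $p_*-u_*$ is normal to $\mathcal U$ at $u_*$. From now on all sequences denote deviations from their stationary values, so that $v_k^T\nu_k\ge0$. With $s_*=Cy_*+Du_*$ put
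$$\tilde g(s)=g(s_*+s)-g(s_*)-\nabla g(s_*)^Ts,\qquad s_k=Cy_k+Du_k,\qquad t_k=\nabla\tilde g(s_k).$$

Identify sequences indexed by $k\ge0$ with their generating series, and write $F$ for $F_z$. Then
$$s=Fu+C(I-zG_y)^{-1}y_0,\qquad p=-F^Tt-G_u^T(I-zG_y^T)^{-1}\bar y_0,$$
$$\varphi u=v+\varepsilon_u,\qquad\varphi v+\nu=ep+\varepsilon_v+(2-z)p_{-1}-p_{-2}.$$
Here $\varepsilon_u=\sum_\ell a_\ell\hat u_0^\ell/(1-(1-2^{-\ell})z)$, and $\varepsilon_v$ is defined likewise. Consequently
$$\varphi s=Fv+\varepsilon_1,\qquad\varphi v+\nu=-eF^Tt+\varepsilon_2,\tag{15}$$
where $\varepsilon_1,\varepsilon_2$ depend only on the initial values. On $|z|\le R$ the quantities $|\varphi|$, $\|F\|$ and $\|(I-zG_y)^{-1}\|$ are $\lesssim\Lambda$, and $\varepsilon_u,\varepsilon_v$ have norm $\lesssim\Lambda E_0$. Thus $\varepsilon_1,\varepsilon_2$ are analytic there with norm $\lesssim\Lambda^2E_0$.

Fix a horizon $\bar k$ and let $\langle b,b'\rangle=\sum_{k\le\bar k}R^{2k}b_k^Tb'_k$. We claim that
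$$\langle t,\varphi(s-t)\rangle\ge0.\tag{16}$$
Extend $s$ and $t$ by zero to negative indices. Smooth convexity [14, Theorem 2.1.5] gives
$$\tilde g(s_j)\ge\tilde g(s_k)+t_k^T(s_j-s_k)+\tfrac12\|t_j-t_k\|^2$$
for all $j,k$. Hence $\vartheta_k=\tilde g(s_k)-\frac12\|t_k\|^2$ satisfies
$$\vartheta_k\ge0,\qquad t_k^T\big((s_k-t_k)-(s_j-t_j)\big)\ge\vartheta_k-\vartheta_j.$$
Each $1-q_r$ is a convex combination of delays, so $t_k^T(\varphi(s-t))_k\ge(\varphi\vartheta)_k$. All Taylor coefficients of $\varphi$ after the constant one are nonpositive. The left side of (16) is therefore at least $\varphi(R^2)\sum_{k\le\bar k}R^{2k}\vartheta_k$. With $\delta=R-1$ we have $q_r(R^2)\ge-6\delta/r$, whence $\varphi(R^2)\ge1-6\delta\Lambda>0$. This proves (16).

Combine (15), (16), $\langle v,\nu\rangle\ge0$ and $\langle t,F_1v\rangle=\langle v,F_1^Tt\rangle$ to obtain
$$\langle v,\varphi v\rangle+\langle t,\varphi t\rangle\le\langle t,(F-F_1)v\rangle-\langle v,(eF-F_1)^Tt\rangle+\langle t,\varepsilon_1\rangle+\langle v,\varepsilon_2\rangle.$$
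No term changes if $v$ and $t$ are cut off after $\bar k$. By Parseval's identity the left side is then the mean of $\xi(\|v(z)\|^2+\|t(z)\|^2)$ over $|z|=R$. On that circle, (10) and (13) give
$$\|F-F_1\|+\|eF-F_1\|\le5\,\omega(d)+d^2\sqrt\kappa\le\xi.$$
So the first two terms on the right are together at most half of the left side. Since $\xi\ge\frac34$, the Cauchy–Schwarz inequality yields $\langle v,v\rangle^{1/2}\lesssim\Lambda^2E_0$, uniformly in $\bar k$.

The same bound holds for $u=(v+\varepsilon_u)/\varphi$, because $|\varphi|\ge\frac34$ on the whole disc. In particular $R^k\|u_k\|\lesssim\Lambda^2E_0$, and (14) completes the proof. ∎

## 4 Lower Bounds on the Cost

Call $\omega$ *regular* if it is nondecreasing, concave, bounded by $\sqrt\kappa$, and of the form $\omega(r)=\tau r$ on $[0,1/T]$. The last condition reflects that $H_z$ is analytic within a distance of order $1/T$ from 1. In this section $T$, $\kappa$ and a regular $\omega$ are fixed and known to the method.

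### Stationary Rules

A *stationary scalar rule* couples (2) with a finite real recursion
$$\sum_{j\ge0}\alpha_ju_{k-j}+\sum_{j\ge1}\beta_j\bar u_{k-j}=0,\qquad\alpha_0=1,\quad\sum_j\alpha_j=0.$$
Gradient steps and constant momentum methods are of this form. So is (9), once the auxiliary vectors are eliminated. For such rules the whole integral in (6) is necessary.

**Proposition 4.** *Let $\omega$ be regular. For every stationary scalar rule there is a problem with $n=m=1$, affine $G$ and convex quadratic $f$, which satisfies (3) and has lag modulus $\omega$, on which the coupled iteration has spectral radius at least $1-c_1/\Theta$. The constant $c_1$ is absolute.*

*Proof.* For $1/T\le r\le1$ and $z\in\mathbb D$ we have $|1-(1-r)z|\ge r/2$ and $d\le|1-(1-r)z|+r|z|$. Hence
$$|q_r(z)|\le\min\{4,\,2d/r\}.\tag{17}$$
For these $r$, and real $s,b$ with $s^2\le\kappa-1$ and $|b|\le\omega(r)/4$, consider
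$$G=(1-r)y+ru,\qquad f=\tfrac12u^2+\tfrac12\big(su+b(u-y)\big)^2.$$
Here $H_z=1+(s+bq_r(z))^2$. By (17) and concavity, $|bq_r|\le\omega(r)\min\{1,d/r\}\le\omega(d)$. So all these problems satisfy (3) and (5).

Suppose that all of them have spectral radius below $1/(1+\delta)$, where $0<\delta\le1/(2T)$. We show that $\Theta\lesssim1/\delta$. Let $\alpha(z)=\sum\alpha_jz^j$ and $\beta(z)=\sum\beta_jz^j$. A zero of $\alpha+\beta H_z$ gives the eigenvalue $1/z$, so there is no such zero in $|z|\le1+\delta$.

Put $\nu=\frac12\sqrt{\kappa-1}\ge\sqrt\kappa/3$. The problems with $b=0$ show that $\alpha+x\beta\ne0$ for $1\le x\le\kappa$. Therefore
$$\frac{\alpha+\beta}{\alpha+(1+\nu^2)\beta}$$
is analytic on $|z|\le1+\delta$ and omits $(-\infty,0]$. Its principal square root $\psi$ satisfies $\operatorname{Re}\psi>0$, $\psi(0)=1$ and $\psi(1)=(1+\nu^2)^{-1/2}\le1/\nu$. We claim that
$$\operatorname{Re}\psi\big((1+\delta)e^{i\theta}\big)\ge\frac{\omega(\theta)}{300\,\nu}\qquad(\delta\le\theta\le1).\tag{18}$$

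Suppose that (18) fails at $z=(1+\delta)e^{i\theta}$. Then $\psi(z)$ lies in the strip $0\le\operatorname{Re}\psi\le\frac12$, on which $\operatorname{Re}(1-\psi^2)\ge\max\{\frac34,|\psi|^2\}$. On this strip the function $\zeta=i\nu\psi/\sqrt{1-\psi^2}$ satisfies $|\zeta|\le\nu$ and $|d\zeta/d\psi|\le2\nu$, and it is real on the imaginary axis. At our point we thus have $|\operatorname{Im}\zeta|\le\omega(\theta)/150$. By the definition of $\psi$,
$$\alpha+\beta(1+\zeta^2)=0.$$

Take $r=\max\{\theta,1/T\}$, so that $\omega(\theta)r/\theta=\omega(r)$. Since $d\le2\theta$,
$$|q_r(z)|\le\frac{4\theta}r,\qquad|\operatorname{Im}q_r(z)|=\frac{r\operatorname{Im}z}{|1-(1-r)z|^2}\ge\frac\theta{11r}.$$
The real solution $(s,b)$ of $s+bq_r(z)=\zeta$ therefore satisfies
$$|b|\le\tfrac{11}{150}\,\omega(r),\qquad|s|\le\nu+\tfrac{44}{150}\,\omega(\theta)\le2\nu.$$
It defines one of our problems with $\alpha+\beta H_z=0$. This contradiction proves (18).

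The Poisson kernel of the disc $|z|\le1+\delta$ at the point 1 is at least $\delta/(4\pi\theta^2)$ for $\delta\le\theta\le1$. So (18) and $\psi(1)\le1/\nu$ give
$$\int_\delta^1\frac{\omega(\theta)}{\theta^2}\,d\theta\lesssim\frac1\delta.$$
The part over $[\delta,2\delta]$ equals $\tau\ln2$. Hence $\tau\lesssim1/\delta$ and $\int_0^\delta\omega^2r^{-2}dr=\tau^2\delta\lesssim1/\delta$. Harnack's inequality gives $\psi(1)\ge\delta/(2+\delta)$, so $\sqrt\kappa\lesssim1/\delta$. This also bounds $\int_1^\infty\omega r^{-2}dr$. Together with $T\le1/\delta$ we obtain $\Theta\le c_0/\delta$ for an absolute constant $c_0$.

If $2c_0/\Theta\le1/(2T)$, the supposition therefore fails for $\delta=2c_0/\Theta$, which proves the assertion. Otherwise $\Theta<4c_0T$. In that case use the problem with $r=1/T$ and $b=0$, which has the eigenvalue $1-1/T$. ∎

### Arbitrary Sequencing and Adaptive Steps

A *span method* evaluates (2) at arguments $y,\bar y$ in the span of all vectors in $Y$ returned so far. Its arguments $u$ and its final answer lie in the span of the $\bar u$ returned so far. The coefficients may be chosen in any way. Started from zero, multi-step and nested schemes, Krylov acceleration, and BFGS initialized with a multiple of $I$ are all of this kind.

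**Proposition 5.** *Let $\omega$ be regular and put $\Theta_0=T+\sqrt\kappa+\tau$. Then $\Theta\lesssim\Theta_0\log\kappa$. For every $k$ there is a problem with affine $G$ and convex quadratic $f$, satisfying (3) and having lag modulus $\omega$, on which $u_*\neq0$ and every span method has*
$$\|u-u_*\|\ge\tfrac16\exp(-c_2k/\Theta_0)\,\|u_*\|$$
*after $k$ evaluations. The constant $c_2$ is absolute.*

*Proof.* Since $\omega(r)\le\min\{\tau r,\sqrt\kappa\}$, the integral in (6) is at most $\tau(2+\ln\sqrt\kappa)$. This proves the first assertion. Put $\rho=1-1/T$.

Suppose first that $\max\{\sqrt\kappa,\tau\}\le6T$. Take $n=m$ and
$$G_1=1,\qquad G_i=\rho y_{i-1}\quad(i>1),\qquad f=\tfrac12\|u\|^2+\tfrac12\|u-y\|^2.$$
Then $H_z\equiv2I$, and $u_*$ has the components $\rho^{i-1}/2$. After $k$ evaluations only the first $k$ components can be nonzero. For large $m$ the relative error is at least $\rho^k/2\ge\frac12\exp(-2k/T)$.

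Otherwise choose $(b,t)=(\omega(1/T)/3,\lfloor T\rfloor)$ if $\tau\ge\sqrt\kappa$, and $(b,t)=(\sqrt\kappa/3,0)$ if not. In both cases $2\le b\le\sqrt\kappa/3$ and $b(t+1)\ge\Theta_0/9$. Attach to each component $u_i$ with $i<m$ the delay line
$$G_{i,1}=u_i,\qquad G_{i,j}=\rho\,y_{i,j-1}\quad(2\le j\le t),\qquad\tilde u_i=\rho^{1-t}y_{i,t}.$$
For $t=0$ take $\tilde u_i=u_i$ and one idle state. Let $\tilde u_0=1$, let $\sigma\in(0,1)$ solve $b^2(1-\sigma)^2=\sigma$, and set
$$f=\tfrac12\|u\|^2+\tfrac12b^2\sum_{i=1}^m(u_i-\tilde u_{i-1})^2+\tfrac12b^2(1-\sigma)u_m^2.$$
Then $I\preceq H_1\preceq(1+4b^2)I\preceq\kappa I$. Condition (7) holds with $E=I$ and $K=1$, and $\|F_z-F_1\|\le b|z^t-1|$. This vanishes for $t=0$. In the other case it is at most $3b\min\{1,Td\}\le\omega(d)$.

The minimizer has the components $\sigma^i$, where $\sigma\ge1-1/b\ge\exp(-2/b)$. Order the variables as $u_1,y_{1,1},\dots,y_{1,t},u_2,\dots$, giving each adjoint component the position of its state. One evaluation extends the support by at most one position. So after $k$ evaluations $u_i=0$ for $i>j=\lceil k/(t+1)\rceil$. For large $m$ the relative error is at least
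$$\tfrac12\sigma^j\ge\tfrac16\exp\Big(-\frac{2k}{b(t+1)}\Big).\qquad∎$$

The modulus $\sqrt\kappa\min\{1,Tr\}$ has $\tau=T\sqrt\kappa$. The product is therefore unavoidable when the stiff directions may also be the slow ones. We now turn to problems where they are not.

## 5 Mesh Independence

### Solvers of Parabolic Type

For a Jacobi or explicit pseudo-time solver, $T(I-G_y)$ is a discretization of the state operator. The last condition below says that the objective involves fewer derivatives of the state than this operator does. We use $I-G_y^2$ in order to admit the alternating modes near $-1$ emphasized in [6].

**Proposition 6.** *Assume (3), (7) and $\|G_y\|\le1$. Suppose that, for some $0\le\gamma<1$ and all $z\in\mathbb D$, $y\in\mathbb C^n$,*
$$\|(I-zG_y)^{-1}\|\le\frac K{|1-z^2|+1/T},\qquad\|Z_1\|\le K,\qquad\|Cy\|\le K\|y\|^{1-\gamma}\|T(I-G_y^2)y\|^\gamma.\tag{19}$$
*Then there is a lag modulus, depending only on $T,K,\gamma$, with*
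$$\Theta\le\sqrt\kappa+c(K,\gamma)\,T.$$

*Proof.* Let $y=(I-zG_y)^{-1}w$ with $\|w\|=1$, and put $\nu=|1-z^2|+1/T$. Then $\|y\|\le K/\nu$, and
$$(I-G_y^2)y=(I+zG_y)w-(1-z^2)G_y^2y$$
has norm at most $4K$. By (4) and (19),
$$K\|C(Z_z-Z_1)\|\le4K^4\,d\,T^\gamma\nu^{\gamma-1}.$$
Always $\nu\ge1/T$, and $\nu\ge d$ when $d\le1$. So (8) holds with
$$\omega(r)=4K^4\min\{Tr,(Tr)^\gamma\}\quad(r\le1),\qquad\omega(r)=12K^4T\quad(r>1).$$
The parts of the integral (6) over $[0,1/T]$, $[1/T,1]$ and $[1,\infty)$ are at most $16K^8T$, $4K^4T/(1-\gamma)$ and $12K^4T$. ∎

For fixed $K$ and $\gamma$, optimization thus needs $O(T)$ steps per digit as long as $\kappa=O(T^2)$. The *retardation*, that is, the ratio of this count to the count $T$ for the simulation, is then bounded. Since the proof estimates $\|F_z-F_1\|$, it also supplies the modulus needed in Proposition 3.

The first condition in (19) holds with an absolute constant if the numerical range of $G_y$ lies in the rhombus $|\operatorname{Re}\lambda|+2|\operatorname{Im}\lambda|\le1-1/T$. Indeed, on this set
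$$2|1-z\lambda|\ge1-|\lambda|\ge\max\big\{1/T,\ \tfrac13\min\nolimits_\pm|1\pm\lambda|\big\},$$
so $|1-z^2|+1/T\lesssim|1-z\lambda|$. The norm of $(I-zG_y)^{-1}$ is at most the maximum of $|1-z\lambda|^{-1}$ over the numerical range. This covers all symmetric $G_y$ satisfying (3), and also nonnormal ones with complex eigenvalues.

### Filtering the State Iteration

A symmetric solver can itself be accelerated to about $\sqrt T$ steps per digit. Under a stronger order condition, the costs still add relative to this faster simulation.

**Proposition 7.** *Assume (3) and (7), let $G_y$ be symmetric, and put $L=T(I-G_y)$. Suppose that*
$$\|CL^{-\alpha}\|\,\|L^\beta Z_1\|\le K\qquad\text{with}\qquad0\le\gamma\equiv\alpha-\beta\le\tfrac12.$$
*Then $G$ can be replaced by a solver for the same state equation that uses one evaluation of $G$ per step and $O(\log T)$ state vectors. For this solver Proposition 2 applies with*
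$$\Theta\le\sqrt\kappa+c(K,\gamma)\sqrt T\quad(\gamma<\tfrac12),\qquad\Theta\lesssim\sqrt\kappa+K^2\sqrt T\log^3(KT)\quad(\gamma=\tfrac12).$$

*Proof.* Run a second copy of (9) in $Y$, with output $y_k$ in place of $u_k$ and with
$$p_k=y_k+T\big(G(y_k,u)-y_k\big).$$
Put $t=\sqrt T$ and $\eta=\gamma+\frac12$. Use the weights $a_0=12t$ and $a_\ell=(2^{-\ell}t)^\eta$ for $1\le\ell\le\log_2t$. In this proof $\varphi$ and $\xi$ refer to these weights. Write $\sum_\ell2^\ell a_\ell=\Gamma t$. Then $\Gamma\le c(\gamma)$ for $\gamma<\frac12$, and $\Gamma\lesssim\log T$ for $\gamma=\frac12$.

The new state consists of the filter memories and the last two $p_k$. The vector $y_k$ is a linear function of it, and $f$ is evaluated at $y_k$. As in Proposition 2, the amplitudes of the linearized solver satisfy
$$\big(\varphi^2+e(L-I)\big)y=eLZ_1u.$$
The spectrum of $L$ lies in $[1,2T]$. By (11), the matrix on the left is invertible for $|z|\le1+1/(8\Gamma t)$. So the new solver has spectral radius at most $1-1/T'$, where $T'=8\Gamma t+1$. The response $Z'_z$ of $y$ to $u$ obeys
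$$Z'_z-Z_1=(e-\varphi^2)\big(\varphi^2+e(L-I)\big)^{-1}Z_1.$$

The only nonlinear terms of the new function $N$ are $f+T\pi^TG$, where $\pi$ is the multiplier of the equation for $p_k$. At fixed $u$, a multiplier is the derivative of the objective with respect to an additive perturbation of its equation. Perturbing $G$ by $\epsilon$ perturbs that equation by $T\epsilon$, and both solvers have the same stationary $y$. Hence $T\pi_*=\bar y_*$. The new projected Hessians are therefore $[Z_z'^T,I]N_{xx}[Z_z'^T,I]^T$, and criterion (8) applies to $Z'_z$.

By (10), $\xi\gtrsim(1+td)^\eta$. To check this, use the constant term if $td<2$, the term with $a_0$ if $d\ge1$, and otherwise the index with $2^{-\ell}\le d<2^{1-\ell}$. Proposition 1 also gives, for $x\in[1,2T]$,
$$|\varphi|\lesssim\Gamma(1+td),\qquad|e-\varphi^2|\lesssim\Gamma td\,|\varphi|,\qquad|\varphi^2+e(x-1)|\ge\tfrac13\xi|\varphi|^{1-2\gamma}x^\gamma.$$
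The spectral theorem now yields
$$K\|C(Z'_z-Z_1)\|\lesssim K^2\,\Gamma td\,|\varphi|^{2\gamma}/\xi\lesssim K^2\Gamma^2\min\{td,(td)^\eta\}.$$
Take this bound as $\omega$ on $[0,3]$, and continue $\omega$ as a constant. For $\eta<1$ the integral in (6) is at most $c(K,\gamma)t$. For $\eta=1$ it is $\lesssim K^2\Gamma^2t\log(KT)$. Adding $T'+\sqrt\kappa$ proves both estimates. ∎

### The Bratu Problem

The test problem of [6] is $\Delta y+\exp(y)=0$ on the unit square. It is periodic in the horizontal direction, with fixed Dirichlet data on the lower edge and the control $u$ on the upper edge. On a grid of width $h$ we use discrete $L^2$ inner products in both $Y$ and $U$, and the Jacobi sweep
$$G(y,u)_{ij}=\tfrac14\big(y_{i-1,j}+y_{i+1,j}+y_{i,j-1}+y_{i,j+1}+h^2\exp(y_{ij})\big).$$
Let $By$ be the uppermost interior row of $y$ divided by $h$. The objective tracks a prescribed flux $b$:
$$f(y,u)=\|h^{-1}u-By-b\|^2+u^TSu,\qquad S\succeq0,\quad\|S\|=O(h^{-2}).$$
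This includes the $H^1$ regularization of [6], but $S$ may also vanish.

**Proposition 8.** *Suppose that, with constants independent of $h$, the discrete KKT points satisfy $I-G_y\succeq ch^2I$ and $H(1)\succeq cI$, and that the grid values of $y_*$ and $h^2\bar y_*$ are bounded. Then, after a fixed scaling of $f$ and with suitable weights, the iteration (2), (9) converges locally with R-factor at most $1-c'h^2$. With the state filter of Proposition 7, the R-factor is at most $1-c'h/\log^5(1/h)$. Here $c'>0$ is independent of $h$.*

*Proof.* Hidden constants may depend on those in the hypotheses. We have $G_y=A+\frac14h^2\operatorname{diag}(\exp y_*)$, where $A$ averages the four neighbours. The eigenvectors of $A$ are products of a horizontal Fourier mode and a vertical sine mode of index $1\le j<1/h$. Their eigenvalues have the form $\frac12(\cos\theta+\cos\pi jh)$. Thus $G_y$ is symmetric and $I+G_y\succeq h^2I$, so we may take $T$ to be a fixed multiple of $h^{-2}$.

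Put $L_0=h^{-2}(I-A^2)$ and $s_j=\sin(\pi jh)/h\ge2\min\{j,1/h-j\}$. On a normalized eigenvector of vertical index $j$, the operator $L_0$ has an eigenvalue of at least $s_j^2/4$. The operator $B$ maps this eigenvector to $\pm\sqrt2s_j$ times its horizontal mode. Hence
$$\|BL_0^{-\alpha}\|^2\lesssim\sum_{j<1/h}j^{2-4\alpha}\qquad(\tfrac12\le\alpha\le1).\tag{20}$$
Since $G_y^2-A^2=O(h^2)$ and $T(I-G_y^2)\succeq I$, we have
$$\|L_0y\|\lesssim\|T(I-G_y^2)y\|\le2\|Ly\|.\tag{21}$$
The power $X\mapsto X^\alpha$ is operator monotone for $0\le\alpha\le1$ [2, Chapter V]. By (21), therefore, (20) also holds with $L$ in place of $L_0$.

In the chosen inner products $G_u=\frac14h^2B^T$, so $Z_1=\frac14Th^2L^{-1}B^T$. Taking $\alpha=1,\frac12,\frac34$ in (20) gives
$$\|Z_1\|\lesssim1,\qquad\|BZ_1\|\lesssim h^{-1},\qquad\|BL^{-3/4}\|\,\|L^{1/4}Z_1\|\lesssim\log(1/h).$$

The curvature of $G$ contributes to $N_{yy}$ the bounded multiplication operator $\frac14h^2\bar y_*\exp(y_*)$. So $\kappa\lesssim h^{-2}$. For (7), let $[C,D]$ stack fixed multiples of $h^{-1}u-By$, $S^{1/2}u$ and $y$, with $E$ equal to the identity on the first two blocks. Then $F_1^TF_1-H_1$ has norm $\lesssim\|Z_1\|^2\lesssim1$, so (7) holds with bounded $K$.

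By (20) with $\alpha=\frac78$,
$$\|By\|\lesssim\|L_0^{7/8}y\|\le\|y\|^{1/8}\|L_0y\|^{7/8}.$$
Together with (21) and the symmetry of $G_y$, this proves (19) with $\gamma=\frac78$ and bounded $K$. Proposition 6 gives $\Theta\lesssim h^{-2}$. Proposition 7 applies with $\alpha=\frac34$, $\beta=\frac14$ and $K\lesssim\log(1/h)$, and gives $\Theta\lesssim h^{-1}\log^5(1/h)$. Proposition 2 completes the proof. ∎

The hypotheses say that the minimizers stay away from the fold, satisfy second order sufficiency uniformly in $L^2$, and have bounded states and PDE adjoints $h^2\bar y_*/4$. The Jacobi simulation itself needs order $h^{-2}$ steps per digit, so the retardation is bounded.

For comparison, the product estimate for a nested method without design preconditioner is $h^{-3}$ with Jacobi solves and $h^{-2}$ with conjugate gradient solves. Up to logarithms, the second rate in Proposition 8 is that of one unpreconditioned conjugate gradient solve of the linearized state equation.

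## 6 Summary and Outlook

The projected Hessians of [6] need not be evaluated in order to be useful. A bound on their variation around $\lambda=1$ determines a scalar filter that makes the one-step iteration locally convergent, complex eigenvalues included. For regular moduli, the integral (6) is the worst-case cost of the best stationary scalar rule up to an absolute constant. Under the parabolic conditions (19), the costs of the solver and of ill-conditioning add.

Several questions remain. For general span methods there is a gap of $\log\kappa$ between the upper and lower bounds. For nonlinear state equations the results concern the asymptotic rate, and we have not shown that the neighbourhood of convergence is mesh independent. The weights require a lower bound on the reduced Hessian and upper bounds on $\kappa$ and $\omega$, and it would be useful to adapt them during the run. The constants in (12) were chosen for short proofs, and the method has not been tested numerically.

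## References

[1] E. Arian and S. Ta'asan (1999), "Analysis of the Hessian for aerodynamic optimization: inviscid flow," *Computers & Fluids*, 28, 853–877.

[2] R. Bhatia (1997), *Matrix Analysis*, Springer, New York.

[3] H.W. Bode (1945), *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York.

[4] M. Bonazzoli, H. Haddar and T.-A. Vu (2024), "On the convergence analysis of one-shot inversion methods," arXiv:2404.07526.

[5] T. Bosse, L. Lehmann and A. Griewank (2014), "Adaptive sequencing of primal, dual, and design steps in simulation based optimization," *Comput. Optim. Appl.*, 57, 731–760.

[6] A. Griewank (2006), "Projected Hessians for preconditioning in one-step one-shot design optimization," in *Large-Scale Nonlinear Optimization*, Springer, 151–165.

[7] M. Gürbüzbalaban, M.H. Rafi, N.S. Aybat and W.U. Bajwa (2026), "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444.

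[8] A. Hamdi and A. Griewank (2011), "Reduced quasi-Newton method for simultaneous design and optimization," *Comput. Optim. Appl.*, 49, 521–548.

[9] S.B. Hazra and V. Schulz (2004), "Simultaneous pseudo-timestepping for PDE-model based optimization problems," *BIT Numer. Math.*, 44, 457–472.

[10] K. Ji and Y. Liang (2023), "Lower bounds and accelerated algorithms for bilevel optimization," *J. Mach. Learn. Res.*, 24.

[11] G. Lan and Y. Ouyang (2022), "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, 82, 361–394.

[12] G. Lan and Y. Zhou (2018), "An optimal randomized incremental gradient method," *Math. Program.*, 171, 167–215.

[13] L. Lessard, B. Recht and A. Packard (2016), "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 26, 57–95.

[14] Yu. Nesterov (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

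[15] J.M. Ortega and W.C. Rheinboldt (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

[16] A. Oustaloup, F. Levron, B. Mathieu and F.M. Nanot (2000), "Frequency-band complex noninteger differentiator: characterization and synthesis," *IEEE Trans. Circuits Syst. I*, 47, 25–39.

[17] S. Ta'asan (1995), "Pseudo-time methods for constrained optimization problems governed by PDE," ICASE Report 95-32.

[18] W. Wu, J. Chen, M.R. Jovanović and T.T. Georgiou (2024), "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[19] N. Yousefi and J.W. Simpson-Porco (2025), "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903.

[20] G. Zames and P.L. Falb (1968), "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6, 89–108.
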